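# Making clusterings approximately fair and contiguous: polylogarithmic connectivity suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study group-level fairness for many protected status variables (PSVs) when every cluster must be connected in a given graph on the $n$ individuals. Suppose there are $r$ PSVs with values in $[0,1]$, let $0<\delta<1$, and put $L=\log(k\log(2r)/\delta)$. We prove that vertex connectivity $O(k^2L^2\log^2(kL))$ guarantees $k$ connected clusters, each holding a $1/k$ share of every PSV up to an additive error $\delta n+\sqrt{n\ln(8rk)}$. The connectivity does not depend on $n$, and it is polynomial in $\log(1/\delta)$ and $\log\log r$. A logarithmic dependence on $1/\delta$ is necessary. We also treat post-processing. If the graph and the clusters of an existing clustering are sufficiently connected, all disparities can be reduced by a common factor, up to the same kind of error, while the clusters stay connected. The number of moves is optimal in the worst case over PSVs, again up to that error. The proofs rest on a new structural theorem: every highly connected graph can be contracted, using only small pieces, to a highly connected core of bounded size together with vertices well attached to that core. These are existence results, and we claim no efficient algorithm.

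**Keywords** Clustering · Protected status · Fairness · Contiguity · Vertex connectivity · Graph minors

## 1 Introduction

Clusters of people are often expected to hang together. An electoral district should be in one piece, and a community in a similarity graph should be connected. Clusters are also expected to resemble the population with respect to gender, age, income and many other attributes. This paper asks when the two expectations can be met together.

**Motivation.** Davidson et al. (2023) proposed making an existing clustering fairer by moving few individuals. They solved the problem for one binary protected status variable (PSV) and left the theory of several PSVs open. Their case study has 63 PSVs, and for several of these their method found a fair plan only after spatial continuity was relaxed.

This suggests a structural question. How well connected must the underlying graph be before contiguity stops being an obstacle to fairness, and how does the answer grow with the number of PSVs? The second part matters because that number becomes enormous once intersections of groups are protected too.

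**A Graph Model of Contiguity.** Let $G=(V,E)$ be a graph on $n$ individuals. A PSV is a function $f:V\to[0,1]$, and $f(S)=\sum_{v\in S}f(v)$. Different PSVs may overlap arbitrarily.

**Definition 1** A partition $C_1,\dots,C_k$ of $V$ is a **contiguous $k$-clustering** if every $G[C_i]$ is nonempty and connected.

**Definition 2** A clustering satisfies the **$\alpha$-rule** for $f$ if every ratio $f(C_i)/|C_i|$ lies between $(1-\alpha)f(V)/n$ and $(1+\alpha)f(V)/n$.

The case $\alpha=0.2$ is the disparate impact criterion used by Davidson et al.

**Coarsening the Graph.** Assigning individuals to clusters at random is fair for all PSVs at once. However, the random clusters can be disconnected unless the connectivity of $G$ grows like $\log n$. We remove this dependence by first contracting $G$ to a graph that is essentially of bounded size, and then assigning whole pieces at random. The pieces must be small, so that the result is fair. The contraction must also preserve high connectivity, so that the result is contiguous. Meeting both requirements is the main work of the paper.

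**Summary of Main Contributions.**

1. Every $c$-connected graph has a contraction whose pieces have at most $\max\{1,\eta n\}$ vertices and which consists of a core of size $2^{O(\Lambda)}$ and well-attached satellites. Here $\Lambda=\log c\cdot\log(c/\eta)$, and the connectivity drops by only a factor $O(\Lambda)$ (Theorem 1).
2. Consider a fractional clustering that is bounded away from zero and constant on each of a few highly connected parts. In a highly connected graph it can be rounded to a contiguous clustering that preserves $r$ PSV totals up to $\delta n+\sqrt{n\ln(8rk)}$. The connectivity needed is independent of $n$ (Theorem 2).
3. Fix $k$ and $\alpha$. For large $n$, connectivity $\tilde O(\log^2(1/\gamma))$ guarantees the $\alpha$-rule for any $2^{\mathrm{poly}(1/\gamma)}$ groups that each form at least a $\gamma$ fraction of the population (Corollary 1). Connectivity $\Omega(\log(1/\gamma))$ is necessary (Theorem 3).
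4. In a highly connected graph, a clustering with highly connected clusters can be post-processed so that all disparities shrink by a prescribed factor, up to an additive error. Contiguity is retained at essentially no extra cost in the worst-case number of moves (Corollary 2).

**Organization.** Section 2 reviews earlier work and states the results we use. Section 3 proves the coarsening theorem, and Sect. 4 applies it to fair clustering. Section 5 gives the lower bound. Section 6 discusses limitations and open problems.

## 2 Related work and background

### 2.1 Previous work on fair and connected partitions

Fair clustering was formalized by Chierichetti et al. (2017) and extended to overlapping groups by Bera et al. (2019). Neither requires connected clusters, and the multi-dimensional graph partitioning of Avdiukhin et al. (2019) does not either. Cohen-Addad et al. (2020) give exact algorithms for contiguous districting on planar graphs of small branchwidth.

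For a single quantity, Győri (1978) and Lovász (1977) proved that a $k$-connected graph splits into $k$ connected parts of any prescribed sizes. Hajiaghayi et al. (2026) recently made this theorem algorithmic. Soltan et al. (2016) showed that a 3-connected graph splits into two connected parts that balance two types of vertices. They asked what conditions allow more types and more parts. We give an approximate answer for any number of each.

The best general sufficient condition that we know of follows from the vertex sampling theorem of Censor-Hillel et al. (2017). It asks for connectivity $\Omega(k^2\log n)$. We use their theorem in our last step, on a graph whose size no longer depends on $n$.

Several of our arguments adapt known ones. Lemma 1 is a variant of the minimal-subgraph argument of Mader (1972). Cheriyan and Salavatipour (2007) combined the reduction in Fact 2 below with random colouring to pack Steiner trees. Routing towards the branch sets of a clique minor goes back to Robertson and Seymour (1995). Böhme et al. (2009) find large complete bipartite minors in large highly connected graphs, but without control over the sizes of the branch sets.

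### 2.2 Terminology and known results

Connectivity means vertex connectivity, and $\log$ is to base 2. For a vertex set $Y$, let $e(Y)$ be the number of edges inside $Y$ and $N(Y)$ the set of its neighbours outside $Y$.

A **separation** is a partition $(Y,Z,Y')$ of the vertices with no edge between $Y$ and $Y'$. Its order is $|Z|$. We call a graph **$s$-expanding** if every separation of order at most $s$ satisfies $\min\{|Y|,|Y'|\}\le|Z|$.

**Fact 1** (Mader 1972) A graph of average degree at least $4p$ has a $p$-connected subgraph.

**Fact 2** (Hind and Oellermann 1996; Chekuri and Korula 2014) Suppose some pairwise nonadjacent vertices are called terminals, and no two terminals can be separated by deleting fewer than $p$ non-terminals. Then the non-terminals can be partitioned into connected sets with the following property. After contracting these sets and deleting all edges between them, no two terminals can be separated by deleting fewer than $p$ contracted vertices.

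**Fact 3** (Alon et al. 1990) Let $H$ have $m$ vertices, nonnegative vertex weights and no $K_t$ minor. Then $H$ has a separation $(Y,Z,Y')$ of order at most $t^{3/2}\sqrt m$ in which $Y$ and $Y'$ each carry at most two thirds of the weight.

**Fact 4** (Chen et al. 2007) Suppose nonnegative vertex weights can be routed fractionally to $j$ sinks so that no vertex handles more than $\gamma$, its own weight included. Then there are disjoint trees, one containing each sink, that cover all vertices of positive weight and each have weight at most $\gamma(1+\ln j)$.

**Fact 5** (Censor-Hillel et al. 2017) There is a constant $\beta$ with the following property. Keep each vertex of a $\kappa$-connected graph on $m$ vertices independently with probability $x$, where $\kappa x^2\ge\beta\ln m$. The kept vertices induce a nonempty connected graph with probability at least $1-e^{-\kappa x^2/\beta}$.

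## 3 A coarsening theorem and its proof

We first find a supply of well-behaved dense subgraphs. Fix integers $K\ge q\ge1$. A **block** is a vertex set $B$ such that $G[B]$ is $q$-connected and one of the following holds:

- $|B|\le4K$, and we call $B$ *small*;
- $|B|>4K$ and $G[B]$ is $K$-expanding, and we call $B$ *large*.

**Lemma 1** Every nonempty vertex set $W$ with $e(W)\ge8q|W|$ contains a block.

**Proof** If some nonempty $A\subseteq W$ with $|A|\le4K$ has $e(A)\ge2q|A|$, Fact 1 gives a small block. Assume there is no such set. In particular $|W|>4K$. Choose a minimal $B\subseteq W$ with
$$|B|\ge2K\qquad\text{and}\qquad e(B)>8q(|B|-K).$$
Then $e(B)>4q|B|$, so $|B|>4K$. By minimality, every vertex of $G[B]$ has degree greater than $8q$.

Let $(Y,Z,Y')$ be a separation of $G[B]$ of order at most $K$, with $Y$ and $Y'$ nonempty. If both $Y\cup Z$ and $Y'\cup Z$ had at least $2K$ vertices, minimality would give
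$$e(B)\le8q(|B|+|Z|-2K)\le8q(|B|-K),$$
which is false. So we may assume $|Y\cup Z|<2K$. Then
$$4q|Y|<e(Y\cup Z)<2q(|Y|+|Z|),$$
and hence $|Y|<|Z|$. Thus $G[B]$ is $K$-expanding. A vertex of $Y$ has more than $8q$ neighbours in $Y\cup Z$, so $|Z|>4q$. Thus $G[B]$ is also $q$-connected. □

The next two lemmas allow us to shrink a large block to a clique while spreading out any given weights.

**Lemma 2** If $K\ge10^4t^3$, every large block contains a $K_t$ minor.

**Proof** Suppose the large block $B$ has no such minor. Put $a=t^{3/2}$ and take neighbourhoods in $G[B]$. Choose a minimal $Y\subseteq B$ with
$$|Y|\ge K/4\qquad\text{and}\qquad|N(Y)|\le40a\sqrt{|Y|}.$$
The set $B$ itself satisfies both conditions. Write $y=|Y|$. Since $y\ge2500a^2$, we have $|N(Y)|\le0.8y$.

Suppose $y>K$. Apply Fact 3 to $G[Y\cup N(Y)]$, with weight 1 on $Y$ and weight 0 elsewhere. The separator $Z$ satisfies $|Z|\le1.5a\sqrt y\le0.015y$. Let $Y_1,Y_2$ be the parts of $Y$ on its two sides. Each has size between $y/4$ and $2y/3$, and
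$$\sqrt{|Y_1|}+\sqrt{|Y_2|}\ \ge\ \frac{0.985y}{\sqrt{2y/3}}\ >\ 1.2\sqrt y.$$
On the other hand, $|N(Y_1)|+|N(Y_2)|\le|N(Y)|+2|Z|\le43a\sqrt y$. So one of $Y_1,Y_2$ satisfies both conditions, contradicting minimality.

Therefore $y\le K$. The set $N(Y)$ separates $Y$ from more than $2K$ other vertices, and $|N(Y)|<y\le K$. This contradicts $K$-expansion. □

**Lemma 3** Let $M$ be a positive integer and $H$ an $M$-expanding graph. Let $\mathcal P$ partition $V(H)$ into connected sets, each adjacent to at least $3M$ others. Let $w:V(H)\to[0,1]$ have total at most $M$. Assume that $|\mathcal P|\le4M$ or that $w$ takes only the values 0 and 1.

Then at most $M$ sets of $\mathcal P$ can be broken up, and their vertices added to the remaining sets, so that every resulting set is connected and has weight at most $4(1+\ln4M)$.

**Proof** We first route the weight along paths so that each vertex handles at most 2 units and at most 2 units end in each set of $\mathcal P$. Paths of length zero are allowed. By the max-flow min-cut theorem, this is possible if every separation $(Y,Z,Y')$ satisfies
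$$w(Y\cup Z)\le2|Z|+2b,$$
where $b$ is the number of sets meeting $Y$. This is clear when $|Z|+b\ge M$. Otherwise more than $2M$ sets lie inside $Y'$. Expansion then gives $|Y|\le|Z|$, and the inequality follows.

Among such routings choose one minimizing the sum of path lengths, weighted by the amounts carried. If $w$ is 0/1-valued, choose among integral routings. Call a set *saturated* if exactly 2 units end in it. At most $M/2$ sets are saturated. A path can meet an unsaturated set only at its last vertex, since otherwise some of its flow could stop earlier.

Assign to each saturated set a different adjacent unsaturated set. Extend the flow ending in a saturated set along a spanning tree of that set and into its assigned neighbour. Now each vertex of a saturated set handles at most 4 units. Each unsaturated set receives at most 4 units, including all of its own weight.

Contract the unsaturated sets to sinks. Under either assumption, at most $4M$ sinks receive flow, so Fact 4 gives trees of weight at most $4(1+\ln4M)$. The vertices not yet assigned have weight zero, and we add them one at a time to adjacent sets. □

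The last lemma removes part of a graph with no loss of connectivity, while preventing designated vertices from growing. To **absorb** a set $U$ into a set $T\subseteq N(U)$ means to partition $U\cup T$ into connected sets, each containing exactly one vertex of $T$, and to contract each set onto that vertex.

**Lemma 4** Let $J$ be $p$-connected. Let $U$ be a connected vertex set such that $J-U$ is nonempty and has minimum degree at least $5p$. Let $F\subseteq N(U)$, and suppose any two vertices of $F$ are joined by $p$ internally disjoint paths in $J-U$.

(a) If $F=N(U)$, then $J-U$ is $p$-connected.

(b) Otherwise $U$ can be absorbed into $N(U)\setminus F$ so that the resulting graph is $p$-connected.

**Proof** For every set $T\subseteq V(J)\setminus U$ that induces a $p$-connected subgraph, add a terminal adjacent to all of $T$. No two terminals can be separated by fewer than $p$ vertices of $J$. Apply Fact 2, and call the resulting connected sets *cells*.

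Consider each cell $C$ and each component $W$ of $J[C\cap U]$. If $W$ has a neighbour in $C\setminus(U\cup F)$, contract $W$ onto one such neighbour. In case (a) this never happens, and we put $J'=J-U$. In case (b), the set $U$ is connected and has a neighbour outside $F$. We can therefore absorb its remaining vertices one at a time into $N(U)\setminus F$, and we call the result $J'$. In both cases $J-U$ is a spanning subgraph of $J'$.

Let $Z\subseteq V(J')$ with $|Z|<p$. We make three observations.

1. If a cell $C$ avoids $Z$, then $C\setminus U$ lies in one component of $J'-Z$. To see this, consider a path in $C$ that passes through a component $W$ of $J[C\cap U]$. If $W$ was contracted onto $x\in C$ in the first step, the passage can be replaced by $x$. Otherwise the vertices just before and after the passage lie in $F$, and $Z$ cannot separate them.
2. For every terminal set $T$, the set $T\setminus Z$ is nonempty and lies in one component of $J'-Z$.
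3. Every component of $J'-Z$ contains a terminal set. Indeed, it induces minimum degree at least $4p$ in $J-U$, so Fact 1 applies.

Fewer than $p$ cells meet $Z$. By Fact 2, any two terminals are joined by an alternating sequence of terminals and cells that avoid $Z$, in which consecutive sets intersect. The three observations now show that $J'-Z$ is connected. □

**Theorem 1** (Coarsening) There is a constant $C_0$ with the following property. Let $G$ be a $c$-connected graph on $n$ vertices, where $c\ge2$, and let $0<\eta<1$. Put
$$\Lambda=\log c\cdot\log(c/\eta),\qquad\kappa=\lfloor c/(C_0\Lambda)\rfloor,$$
and assume $\kappa\ge1$. Then $V$ can be partitioned into connected pieces, each designated a *core piece* or a *satellite*, such that:

(i) every piece has at most $\max\{1,\eta n\}$ vertices;

(ii) there are at most $2^{C_0\Lambda}$ core pieces, and their adjacency graph is $\kappa$-connected;

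(iii) every satellite is adjacent to at least $\kappa$ core pieces.

**Proof** Set
$$p=\lfloor c/165\rfloor,\quad q=5p,\quad\theta=\eta/c,\quad\tau=\theta n,\quad d=\lceil\log(1/\theta)\rceil,$$
$$u=\lceil4pq^d/\theta^2\rceil,\quad M=4p^2u^2,\quad K=10^4(3M+1)^3,\quad\ell=4(1+\ln4M).$$
Both $\log K$ and $\ell$ are $O(\Lambda)$. For large $C_0$ we therefore have
$$2\ell\kappa\le p\qquad\text{and}\qquad4Ku\le2^{C_0\Lambda}.\tag{1}$$
If $\tau\le1$, then $n\le c/\eta$, and we make every vertex a core piece. Assume $\tau>1$.

**Step 1: Units and supports.** Take a maximal family of disjoint blocks, and let $R_0$ be the set of uncovered vertices. By Lemma 1, every nonempty subset of $R_0$ induces average degree less than $16q$. Let $R_i$ consist of the vertices of $R_{i-1}$ with at least $32q$ neighbours in $R_{i-1}$. Then $|R_i|\le|R_{i-1}|/2$.

Give depth 0 to the vertices of blocks, and depth $i$ to those of $R_{i-1}\setminus R_i$. Since $G$ has minimum degree at least $33q$, a vertex of positive depth has at least $q$ neighbours of smaller depth. Choose $q$ of them as its **supports**. Call a vertex **deep** if its depth exceeds $d$. There are at most $\theta n$ deep vertices.

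A **unit** is a block or a single vertex of $R_0$. We process the single vertices in order of decreasing depth, and then the blocks.

**Step 2: Removing all but a bounded number of units.** We maintain a $p$-connected graph $J$, initially $G$. Its vertices are the surviving vertices of $G$, and each represents a connected piece of $G$ that contains it. Two vertices are adjacent in $J$ when their pieces are adjacent. The **load** of a vertex is the number of non-deep vertices in its piece. A vertex is **full** if its load is at least $\tau$.

When the turn of a unit $U$ comes, we **keep** it permanently if one of the following rules applies, taken in this order.

- (K1) $U$ contains a support of a single vertex that has already been kept.
- (K2) The total load of $U$ is at least $\tau$.
- (K3) $U$ is adjacent in $J$ to two full vertices $x,y$, and fewer than $p$ units have so far been kept for the pair $\{x,y\}$. We record $U$ as kept for one such pair.

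Suppose no rule applies, and let $F$ be the set of full neighbours of $U$. We check the hypotheses of Lemma 4.

- By (K3), any two vertices of $F$ are joined through $p$ different kept units.
- Every other surviving block is intact. By the processing order and (K1), every other surviving single vertex has all of its supports in $J-U$. So $J-U$ has minimum degree at least $q=5p$.
- The graph $J-U$ is nonempty. By (K2), full vertices are never removed. If $U$ were the only surviving unit, no vertex would ever have been full. Then no satellite would have been created below, and $U$ would carry load at least $(1-\theta)n\ge\tau$.

If $F=N(U)$, delete $U$ from $J$ and declare the union of its pieces a satellite. Since $J$ is $p$-connected and $J-U$ has more than $p$ vertices, this satellite is adjacent to at least $p$ full vertices. Otherwise absorb $U$ into its non-full neighbours by Lemma 4(b). Either way, $J$ remains $p$-connected.

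Only non-full vertices receive load, and they receive less than $\tau$ at a time. Hence all loads stay below $2\tau$, and each satellite has load below $\tau$.

We now count the kept units. No load moves while the deep vertices are processed, so no vertex is full at that stage and no deep vertex is kept. There are at most $1/\theta$ full vertices in total. Rules (K2) and (K3) therefore keep at most $1/\theta+p/\theta^2$ units. Following supports from one of these reaches at most $1+q+\dots+q^d\le2q^d$ units. So the final graph $J$ consists of at most $u$ units.

**Step 3: A small certificate of connectivity.** For each pair of kept units, consider the edges of $J$ between them and take a maximal matching. If it has at least $p$ edges, select $p$ of them. Otherwise, at each of its fewer than $2p$ endpoints, select $p$ of the edges between the two units, or all of them if there are fewer. This selects at most $2p^2$ edges per pair, and it has the following property:

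($*$) If $|Z|<p$ and some edge between two units avoids $Z$, then some selected edge between them avoids $Z$.

**Mark** the endpoints of the selected edges, the full vertices and the kept single vertices. There are at most $2p^2u^2+2u\le M$ marks.

**Step 4: Shrinking the large blocks.** Let $B$ be a kept large block. By Lemma 2, $G[B]$ has a $K_{3M+1}$ minor. Since $G[B]$ is connected, we may extend the branch sets to a partition of $B$. For $v\in B$ put
$$w(v)=\frac{\operatorname{load}(v)}{4\tau}+\frac12\,\mathbf 1[v\text{ is marked}].$$
These weights lie in $[0,1]$ and total at most $M$. Lemma 3 partitions $B$ into between $2M+1$ and $3M+1$ pairwise adjacent connected sets. Each has at most $2\ell$ marks and load at most $4\ell\tau$. Contract each of these sets.

The core pieces are the pieces represented by the vertices that now remain. Every piece, counting its deep vertices, has at most $(4\ell+1)\theta n\le\eta n$ vertices. This proves (i). Each satellite is adjacent to at least $p$ marked vertices, so (1) gives (iii). There are at most $4Ku$ core pieces.

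It remains to check the connectivity in (ii). At least one block is kept, so there are more than $\kappa$ core pieces. Delete fewer than $\kappa$ of them, and let $Z$ be the set of marked vertices they contain. By (1), $|Z|<p$.

The remaining pieces of any one block are connected to each other, because a small block is $q$-connected and a large block has become a clique. Since $J-Z$ is connected, ($*$) shows that the blocks and the undeleted single vertices are linked together by selected edges avoiding $Z$. The endpoints of these edges are marked and lie outside $Z$, so they belong to undeleted pieces. The remaining core is therefore connected. □

## 4 From coarsening to fair contiguous clusterings

We prove one rounding theorem that covers both clustering from scratch and post-processing. The input is a partition $D_1,\dots,D_h$ of $V$, together with the fraction $x_{ai}$ of part $D_a$ that should go to cluster $i$.

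**Theorem 2** There is a constant $C$ with the following property. Let $k\ge2$, $h,r\ge1$ and $0<\delta<1$. Let $(x_{ai})$ be an $h\times k$ matrix with row sums 1 and all entries at least $\lambda>0$. Put
$$L=\log\frac{h\ln(8r)}{\lambda\delta},\qquad z=\frac{hL}{\lambda},\qquad c=\lceil Cz^2\log^2z\rceil.$$
Suppose that $G$ and all of $G[D_1],\dots,G[D_h]$ are $c$-connected. Then for any $r$ PSVs there is a contiguous $k$-clustering such that, for each of these PSVs $f$ and each $i$,
$$\Bigl|f(C_i)-\sum_ax_{ai}f(D_a)\Bigr|\ \le\ \delta n+\sqrt{n\ln(8rk)}.$$

**Proof** Put $\eta=\delta^2/(2\ln(8rk))$. We apply Theorem 1 to every $G[D_a]$ with parameter $\eta/c$, so that $\Lambda=\log c\cdot\log(c^2/\eta)$. Since $k\le1/\lambda$ and $\log z\le2L$, we have $\Lambda=O(L\log z\cdot\log^2C)$. It follows that
$$\kappa\ \ge\ A\,(h/\lambda)^2\Lambda,\tag{2}$$
where the constant $A$ tends to infinity with $C$. Note also that $c\ge hk$ and $\Lambda\ge\log c\cdot\log(c/\delta)$.

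**Linking the parts.** Put $m=\lfloor\kappa/(4h^2)\rfloor$ and $\ell=4(1+\ln\kappa)$. Split the parts into two nonempty families in any way. By Menger's theorem, the two unions are joined by $c$ disjoint edges. Hence some two parts on opposite sides are joined by at least $c/h^2\ge m$ disjoint edges. So there is a tree on $\{1,\dots,h\}$ such that each tree edge $ab$ has a matching of size $m$ between $D_a$ and $D_b$.

Mark the endpoints of these matchings. Each part has at most $M=\lfloor\kappa/4\rfloor$ marks. If $\eta n<c$, every piece is a single vertex and contains at most one mark. Otherwise apply Lemma 3 to each $G[D_a]$, with $w$ the indicator of the marks. Its hypotheses hold because $G[D_a]$ is $c$-connected and every piece has at least $\kappa\ge3M$ neighbours. At most $M$ pieces are broken up in each part. In both cases we obtain the following:

- every piece has at most $s=\max\{1,\eta n\}$ vertices and at most $\ell$ marks;
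- the core of each part is $(\kappa/2)$-connected and has at most $2^{C_0\Lambda}$ pieces;
- every satellite is adjacent to at least $\kappa/2$ core pieces of its part.

From each matching we can now choose at least $m/(2\ell)$ edges whose endpoints all lie in different pieces.

**Random assignment.** Independently give each piece of $D_a$ colour $i$ with probability $x_{ai}$. Call a satellite *stranded* if no adjacent core piece of its part has its colour. We consider four bad events.

1. For some $a$ and $i$, the core pieces of $D_a$ with colour $i$ do not form a nonempty connected graph. By Fact 5 and (2), this has probability at most $hk\exp(-\kappa\lambda^2/(2\beta))$.
2. For some tree edge and some $i$, no chosen edge has colour $i$ at both ends. This has probability at most $hk\exp(-\lambda^2m/(2\ell))$. By (2), $\lambda^2m/(2\ell)=\Omega(A\log c)$.
3. A satellite containing a mark is stranded, or the stranded satellites contain more than $\delta n/2$ vertices. Each satellite is stranded with probability at most $e^{-\lambda\kappa/2}$. By a union bound and Markov's inequality, this event has probability at most $(h\kappa+2/\delta)e^{-\lambda\kappa/2}$.
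4. For some $f$ and $i$, the total of $f$ over colour $i$ differs from its mean $\sum_ax_{ai}f(D_a)$ by more than $\xi=\sqrt{sn\ln(8rk)/2}$. The squares of the piece sizes sum to at most $sn$. By Hoeffding's inequality, this event has probability at most $2rk\,e^{-2\xi^2/(sn)}=1/4$.

For large $A$, each of the first three probabilities is at most $1/8$. Fix an outcome in which no bad event occurs. Give each stranded satellite the colour of an adjacent core piece, and let $C_i$ be the set of vertices of colour $i$.

By event 1 and the recolouring, every $C_i\cap D_a$ is nonempty and connected. By events 2 and 3, these sets are joined along the tree. So the clustering is contiguous. The error in each total is at most $\xi+\delta n/2\le\delta n+\sqrt{n\ln(8rk)}$. □

The random clustering in this proof depends on the number of PSVs but not on their values. It therefore also protects any $r$ groups, fixed in advance, whose membership is never disclosed.

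**Clustering From Scratch.** Taking $h=1$ leaves a hypothesis on $G$ alone.

**Corollary 1** Let $k\ge2$ and $0<\alpha,\gamma<1$, and consider $r$ PSVs, each with $f(V)\ge\gamma n$. Put $L=\log\bigl(k\log(2r)/(\alpha\gamma)\bigr)$. Suppose $G$ is $C'k^2L^2\log^2(kL)$-connected, where $C'$ is a suitable constant, and
$$n\ge\Bigl(\frac{8k}{\alpha\gamma}\Bigr)^2\ln\bigl(8(r+1)k\bigr).$$
Then $G$ has a contiguous $k$-clustering that satisfies the $\alpha$-rule for all $r$ PSVs and has all cluster sizes within $(1\pm\alpha/4)n/k$.

**Proof** Add the constant function 1 to the PSVs. Apply Theorem 2 with $h=1$, $x_{1i}=1/k$ and $\delta=\alpha\gamma/(8k)$. The error is at most $2\delta n$. So every $f(C_i)$ and every $|C_i|$ is within a factor $1\pm\alpha/4$ of its target. Their ratio is within a factor $1\pm\alpha$ of $f(V)/n$. □

**Post-Processing an Existing Clustering.** Now let $D_1,\dots,D_k$ be a given clustering, and put $\sigma_i=|D_i|/n$. For a set $S$ that plays the role of cluster $i$, define its *disparity* for $f$ as $f(S)-\sigma_if(V)$.

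**Corollary 2** Let $0<\mu\le1$, $0<\delta<1$ and $\Delta=\delta n+\sqrt{n\ln(8(r+k)k)}$. Suppose $G$ and all $G[D_i]$ have the connectivity required by Theorem 2 for $h=k$, $\lambda=\mu\min_i\sigma_i$ and $r+k$ PSVs. Then for any $r$ PSVs there is a contiguous $k$-clustering such that:

(a) every disparity equals $1-\mu$ times its old value, up to an error of $\Delta$;

(b) at most $\mu\bigl(1-\sum_i\sigma_i^2\bigr)n+k\Delta$ individuals change cluster.

If the PSVs include the indicators of the old clusters, then every clustering satisfying (a), contiguous or not, moves at least $\mu\bigl(1-\sum_i\sigma_i^2\bigr)n-k\Delta$ individuals.

**Proof** Add the indicators of the old clusters to the PSVs, and take $x_{ai}=(1-\mu)\mathbf 1[a=i]+\mu\sigma_i$. The target for $f(C_i)$ is $(1-\mu)f(D_i)+\mu\sigma_if(V)$, which gives (a). For the indicator of $D_i$, statement (a) says that $|D_i\setminus C_i|$ is within $\Delta$ of $\mu\sigma_i(1-\sigma_i)n$. Summing over $i$ gives both (b) and the lower bound. □

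## 5 Logarithmic connectivity is necessary

For cluster sizes alone, connectivity $k$ is enough. The following example shows that no function of $k$ alone is enough for many PSVs, even when the groups are disjoint and the population is arbitrarily large.

**Theorem 3** Let $k\ge2$, $s\ge1$ and $r=\binom{2s}{s}$. There are arbitrarily large $s\lfloor k/2\rfloor$-connected graphs with $r$ disjoint protected groups, each of size at least $n/(2r)$, such that every contiguous $k$-clustering has a cluster containing no member of some group.

**Proof** Put $b=\lfloor k/2\rfloor$. Take a clique on $2sb$ vertices and divide it into $2s$ classes of size $b$. For each choice of $s$ classes, add a protected group of $m\ge2sb$ new vertices, each adjacent to exactly the vertices of those classes. The graph is $sb$-connected, and $m\ge n/(2r)$.

In any $k$-clustering, some cluster has at most $2sb/k\le s$ clique vertices. It therefore misses $s$ of the classes. If it contains no member of the corresponding group, we are done. If it contains one, that member has no neighbour in the cluster. By contiguity the cluster is this single vertex, and so it misses every other group. □

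Since $r\le4^s$, Corollary 1 needs connectivity $\Omega(k\log(1/\gamma))$ for every $\alpha<1$. Likewise, Theorem 2 with $h=1$ and equal shares needs connectivity $\Omega(k\log(1/(k\delta)))$, already with $O(1/(k\delta))$ PSVs.

## 6 Discussion, conclusions and future work

We showed that a bounded amount of connectivity makes contiguity compatible with approximate fairness for a very large number of PSVs. For fixed $k$ and $\alpha$, and up to $2^{\mathrm{poly}(1/\gamma)}$ groups of share at least $\gamma$, the required connectivity lies between $\Omega(\log(1/\gamma))$ and $\tilde O(\log^2(1/\gamma))$. The coarsening theorem behind this bound does not mention PSVs, and it may be useful wherever a $\log n$ factor arises from sampling vertices.

The results have four limitations.

- The error is measured against the whole population, so a group much smaller than $\delta n$ receives no guarantee.
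- The hypothesis is suited to similarity and proximity graphs. Planar graphs are at most 5-connected, so it does not cover the adjacency graph of a map.
- The number of moves in Corollary 2 is optimal in the worst case over PSVs, and need not be optimal for a given instance.
- We have not optimized the constants or given an efficient algorithm.

**Future Work:** The first open problem is to close the gap between $k\log(1/\gamma)$ and $k^2\log^2(1/\gamma)$. The second is to prove Theorem 1 for arbitrary vertex weights, which would cover arbitrarily rare groups. Our proof relies on uniform weights when it discounts the deep vertices in Step 1. The third is to find the coarsening in time polynomial in both $n$ and $1/\eta$.

## References

Alon N, Seymour P, Thomas R (1990) A separator theorem for nonplanar graphs. J Am Math Soc 3(4):801–808

Avdiukhin D, Pupyrev S, Yaroslavtsev G (2019) Multi-dimensional balanced graph partitioning via projected gradient descent. arXiv:1902.03522

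Bera SK, Chakrabarty D, Flores NJ, Negahbani M (2019) Fair algorithms for clustering. arXiv:1901.02393

Böhme T, Kawarabayashi K, Maharry J, Mohar B (2009) Linear connectivity forces large complete bipartite minors. J Comb Theory Ser B 99(3):557–582

Censor-Hillel K, Ghaffari M, Giakkoupis G, Haeupler B, Kuhn F (2017) Tight bounds on vertex connectivity under sampling. ACM Trans Algorithms 13(2)

Chekuri C, Korula N (2014) A graph reduction step preserving element-connectivity and packing Steiner trees and forests. SIAM J Discrete Math 28(2):577–597

Chen J, Kleinberg RD, Lovász L, Rajaraman R, Sundaram R, Vetta A (2007) (Almost) tight bounds and existence theorems for single-commodity confluent flows. J ACM 54(4)

Cheriyan J, Salavatipour MR (2007) Packing element-disjoint Steiner trees. ACM Trans Algorithms 3(4)

Chierichetti F, Kumar R, Lattanzi S, Vassilvitskii S (2017) Fair clustering through fairlets. In: Proceedings of NeurIPS, pp 5036–5044

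Cohen-Addad V, Klein PN, Marx D (2020) On the computational tractability of a geographic clustering problem arising in redistricting. arXiv:2009.00188

Davidson I, Bai Z, Tran CM, Ravi SS (2023) Making clusterings fairer by post-processing: algorithms, complexity results and experiments. Data Min Knowl Discov 37:1404–1440

Győri E (1978) On division of graphs to connected subgraphs. In: Combinatorics (Proceedings of the Fifth Hungarian Colloquium, Keszthely, 1976), pp 485–494

Hajiaghayi MT, JafariRaviz M, Kaviani A, Mohammadkhani S (2026) Breaking the exponential barrier: the first polynomial-time algorithm for the Győri–Lovász theorem. arXiv:2608.30945

Hind HR, Oellermann O (1996) Menger-type results for three or more vertices. Congr Numer 113:179–204

Lovász L (1977) A homology theory for spanning trees of a graph. Acta Math Acad Sci Hungar 30:241–251

Mader W (1972) Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. Abh Math Sem Univ Hamburg 37:86–97

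Robertson N, Seymour PD (1995) Graph minors. XIII. The disjoint paths problem. J Comb Theory Ser B 63(1):65–110

Soltan S, Yannakakis M, Zussman G (2016) Doubly balanced connected graph partitioning. arXiv:1607.06509
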